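# Tight bounds on rates of uniform variable-basis approximation via partitions into rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Approximation by convex combinations of $n$ computational units $\pm P(a,x)_+^k$, $k>0$, is investigated for smooth functions $P$ of a parameter $a$ and an input $x$. It is shown that when a certain rank $r$ of $P$ is constant on the zero set of $P$, the worst-case error on the unit ball in variation is $n^{-1/2-(2k+1)/(2r)+o(1)}$ in the supremum norm. The exponent depends neither on the number of inputs nor on the number of parameters, and both may be arbitrarily large compared with $r$. For Heaviside units, the corresponding upper bound holds in mean for every input distribution satisfying a polynomial margin condition. The upper bounds are derived from a distribution-free partition theorem, and their tightness from estimates of covering numbers. The results are applied to networks with max-pooling units.

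**Keywords:** variable-basis approximation, uniform approximation, rates of approximation, covering numbers, discrepancy, neural networks.

# 1 Introduction

Functions of many variables are often approximated by combinations of simple units with adjustable parameters. The theorem of Maurey [22], Jones [9] and Barron [3] explains why this can be feasible: in a Hilbert space, $n$ units approximate every element of the convex hull of a bounded basis within $\mathcal O(n^{-1/2})$. Makovoz [14] improved the exponent for perceptrons with $d$ inputs and limited further improvement by comparing covering numbers. Kůrková and Sanguineti [11] extended his method to general bases. Their results restrict the best exponent of a general computational unit, but do not identify it.

For ridge units $(v\cdot x+b)_+^k$, the exponent is now known to be $1/2+(2k+1)/(2d)$. This was proved in $\mathcal L_2$ by Siegel and Xu [24]. The matching upper bounds in the supremum norm are due to Matoušek [15], [16], Ma, Siegel and Xu [13], and Siegel [23]. For general units with $p$ parameters, there are upper bounds based on smoothness of the parametrization [24], [20] and, for semialgebraic threshold units, on shatter functions [15], [19]. Their gain over the exponent $1/2$ is governed by $p$ or by $d$.

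We show that the uniform rate is governed by a different integer $r\le\min(p,d)$, the rank of the rotational curvature in the sense of Phong and Stein [21]. For every smooth unit of constant rank $r$ and every $k>0$, the exact exponent in the supremum norm is

$$\alpha=\frac12+\frac{2k+1}{2r}.$$

Ridge units have $r=d$. Units that maximize over $\rho$ hidden variables attain at least the exponent with $r=\rho+1$, however many inputs and parameters they have. For the largest eigenvalue of a symmetric matrix, $r$ is about $\sqrt{2d}$.

The difficulty lies in the upper bound. The supremum norm requires estimates valid for all measures on parameters and inputs, so no fixed grid is adequate. Partitions of either space that adapt to a measure bring in the dimension of that space. We show instead that on any product set where $P$ is small, $P$ can be computed to a higher accuracy by comparing two surfaces in $\mathbb R^r$. The surfaces depend on the product set. Such comparisons can be handled by polynomial partitioning, and a bounded number of repetitions reaches any polynomial accuracy.

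Several ideas are borrowed. Polynomial partitioning for varieties is due to Guth [7], its multilevel use appears in [18], and it was applied to the above–below relation of lines in [1]. Paying once for a localization that serves at all scales follows [8]. Sparsification by partial colorings follows [16] and [23]. The lower bound uses the method of [14] and [11], with nearly orthogonal functions as in [24].

The paper is organized as follows. Section 2 introduces notation and known tools. Section 3 contains the partition theorem and the estimates derived from it. Section 4 proves the tight bounds. Section 5 applies them to neural networks.

# 2 Rates of approximation and the rank of a unit

For a bounded subset $G$ of a normed linear space, $conv_n\,G$ denotes the set of convex combinations of at most $n$ of its elements. The unit ball in $G$-variation is $B_1(\|.\|_G)=cl\,conv(G\cup-G)$. We study the deviation

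$$\delta_n(G)=\sup_{f\in B_1(\|.\|_G)}\|f-conv_n(G\cup-G)\|.$$

The $\varepsilon$-covering number is denoted by $cov_\varepsilon$. If $cov_\varepsilon G$ is bounded by a polynomial in $1/\varepsilon$, then by [11, Lemma 3.2],

$$\log cov_\varepsilon\big(conv_n(G\cup-G)\big)\le Cn\log(1/\varepsilon),\qquad 0<\varepsilon<1/2.\tag{2.1}$$

Let $A\subset\mathbb R^p$ and $\Omega\subset\mathbb R^d$ be compact. Let $P$ be a $C^\infty$ function on a neighborhood of $A\times\Omega$, with zero set $\Sigma$. Subscripts on $P$ denote partial differentials.

**Definition 2.1** *The function $P$ has rank $r$ if, at every point of $\Sigma$, both $P_a$ and $P_x$ are nonzero and the bilinear form $P_{ax}$ restricted to $\ker P_a\times\ker P_x$ has rank $r-1$.*

Multiplying $P$ by a nonvanishing smooth function preserves its rank. For real $k\ge0$, we put

$$G_k(P)=\{P(a,\cdot)_+^k:a\in A\},$$

where $t_+^0=\vartheta(t)$ equals $1$ for $t>0$ and $0$ otherwise. Positive constants $c,C$ may depend on $P,A,\Omega$ and on the fixed exponents in each statement. They never depend on the scales or on the finitely supported measures used below.

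A semialgebraic set or map has *bounded format* if the number of variables and the number and degrees of its defining polynomials are bounded. The coefficients are unrestricted. We use the following standard facts (see [4]).

- First-order definitions, connected components, semialgebraic choice and $C^1$ cylindrical cell decompositions preserve bounded format.
- The frontier $cl\,Z\setminus Z$ has smaller dimension than $Z$.
- A $j$-dimensional set of bounded format lies in a $j$-dimensional algebraic set of bounded degree. Its $j$-dimensional area inside a unit cube is bounded, by Crofton's formula.
- In $\mathbb R^w$, $N$ polynomials of bounded degree realize $\mathcal O(N^w)$ sign conditions. The complement of the zero set of a polynomial of degree $D$ has $\mathcal O(D^w)$ components.

We also need three published theorems.

**Theorem 2.2** (Guth [7]) *Let a probability measure be given on finitely many algebraic subsets of $\mathbb R^w$, of bounded degree and of dimension at most $j<w$. For every $D\ge1$, there is a nonzero polynomial $Q$ of degree at most $D$ such that the sets meeting any one component of $\{Q\ne0\}$ have total mass at most $CD^{j-w}$.*

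The weighted form follows from the counting form by repeating the sets.

**Theorem 2.3** *Let $Z$ be a semialgebraic subset of a fixed cube, of bounded format.*

*(i) (Yomdin and Gromov, see [6]) For each fixed $m$, $Z$ is the union of the images of boundedly many semialgebraic maps on open unit cubes, with bounded format and bounded $C^m$ norm.*

*(ii) (Kurdyka and Parusiński [10]) $Z$ is the union of boundedly many sets of bounded format, in each of which any two points $z,z'$ are joined by a curve of length at most $2|z-z'|$.*

**Theorem 2.4** (Lovett and Meka [12]) *Let finitely many $v_j\in\mathbb R^N$ and $c_j\ge0$ satisfy $\sum_j e^{-c_j^2/16}\le N/16$. Then some $z\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|z\cdot v_j|\le c_j|v_j|$ for all $j$.*

The *factorization norm* $\gamma_2(K)$ of a finite matrix is the least $\Gamma$ such that $K(a,x)=\xi_a\cdot\zeta_x$ for some Euclidean vectors with $|\xi_a|\le1$ and $|\zeta_x|\le\Gamma$. By duality (see [17]),

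$$\gamma_2(K)=\max_{\nu,\mu}\Big\|\big(\sqrt{\nu(a)}\,K(a,x)\sqrt{\mu(x)}\big)\Big\|_{\rm tr},\tag{2.2}$$

where $\nu,\mu$ are probability vectors and $\|.\|_{\rm tr}$ is the sum of the singular values. In particular, $\gamma_2(K)\le\sqrt n\max|K|$ for a matrix with $n$ rows.

# 3 Partitions into rectangles and estimates of covering numbers

Throughout this section, $P$ has rank $r$ and $\rho=r-1$. The first lemma gives a local normal form.

**Lemma 3.1** *Near every $(a_0,x_0)\in\Sigma$, we have $P=eT$, where $e$ is smooth and positive and $T(a,x)$ is the value of*

$$S(y,\eta)=F(a,y)+H(x,\eta)-y\cdot\eta,\qquad y,\eta\in\mathbb R^\rho,$$

*at its unique critical point $u(a,x)$ near $0$. The functions $F,H$ are smooth, with $F(a_0,y)=\mathcal O(|y|^3)$ and $H(x_0,\eta)=\mathcal O(|\eta|^3)$. The neighborhoods and the bounds on $F,H,e,1/e$ and their derivatives are uniform on compact subsets of $\Sigma$. Moreover, $T(a,x)-t$, with parameter $(a,t)$, has rank $r$.*

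**Proof.** The one-form $P_x\,dx$ on $\Sigma$ has kernel $\ker P_a\times\ker P_x$, on which its differential has rank $2\rho$. By Pfaff's theorem [5, Chapter II], the form is locally a nonzero multiple of $dz-\eta\cdot dy$, where $U=(y,\eta,z):\Sigma\to\mathbb R^{2\rho+1}$ is a submersion.

The form vanishes on the slices $a=const$ and $x=const$. So $dU$ maps their tangent spaces to isotropic subspaces of the $2\rho$-dimensional contact plane. These two subspaces span that plane, hence they are transversal and $\rho$-dimensional. Translations and linear symplectic maps of $(y,\eta)$ lift to maps preserving $dz-\eta\cdot dy$. We may therefore assume that $U(a_0,x_0)=0$ and that the two subspaces there are the $y$-space and the $\eta$-space, respectively.

By the constant rank theorem, $z=F(a,y)$ and $y\cdot\eta-z=H(x,\eta)$ on $\Sigma$. Vanishing of the form on the slices gives $\eta=\nabla_yF$ and $y=\nabla_\eta H$. Thus $T=0$ on $\Sigma$, and the normalization gives the cubic bounds.

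On $\Sigma$ we have $dz-\eta\cdot dy=F_a\,da$, so $T_a=F_a\ne0$. Hence $P/T$ is smooth and nonzero. If it is negative, replace $F,H$ by $-F(a,y),-H(x,-\eta)$. All these steps are locally uniform in $(a_0,x_0)$.

Finally, $T_a=F_a(a,y(a,x))$ depends on $x$ only through $y$, so $T_{ax}$ has rank at most $\rho$ everywhere. The last assertion follows from lower semicontinuity of the rank. □

Let $\nu,\mu$ be finitely supported probability measures on parameters and inputs. A *rectangle* is any product $R=A'\times\Omega'$, and its *weight* is $|R|=\nu(A')\mu(\Omega')$. When partitioning a rectangle, we consider only its points in the product of the supports. Fix

$$\frac r{r+1}<q<1,$$

and call $\sum|R|^q$ the *cost* of a family of rectangles.

The second lemma shows that two transversal surfaces in $\mathbb R^r$ can be compared at bounded cost.

**Lemma 3.2** *Let $a,x$ range over cubes, and let $B=B'\times B''\subset\mathbb R^\rho$ be a closed box. Let $\Xi'(x,\xi)\in B'$, $\Xi''(a,\xi)\in B''$ and $f(a,\xi),g(x,\xi)\in\mathbb R$ be continuous semialgebraic maps of bounded format. Assume that they are Lipschitz in $\xi\in B$, the first two with constant $1/2$. Let $\xi(a,x)$ be the fixed point of the contraction $(\Xi',\Xi'')$, and put*

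$$h(a,x)=f(a,\xi(a,x))-g(x,\xi(a,x)).$$

*Then every rectangle $R$ has a partition of cost at most $C|R|^q$ into rectangles on which $\operatorname{sgn}h$ is constant. The constant depends only on $q$ and the format.*

**Proof.** Define subsets of $\mathbb R^r$ by

$$L_a=\{(\xi,f(a,\xi)):\xi''=\Xi''(a,\xi)\},\qquad L^x=\{(\xi,g(x,\xi)):\xi'=\Xi'(x,\xi)\}.$$

They intersect exactly when $h(a,x)=0$. A vector tangent to both satisfies $|\dot\xi'|,|\dot\xi''|\le|\dot\xi|/2$, so $\dot\xi=0$. As $f$ is Lipschitz, the whole vector is zero.

*Step 1.* We claim that for every $U\subset\mathbb R^r$ of bounded format and every fixed $\theta>0$, there exist

- boundedly many rectangles of total cost at most $\theta$, and
- partitions of the two cubes into boundedly many classes,

all of bounded format, with the following property. If $(a,x)$ lies in none of the rectangles and $L_a\cap L^x\cap U\ne\emptyset$, then $h$ vanishes near $(a,x)$ in the product of the classes of $a$ and $x$.

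The property survives refinement of the classes, and the claim passes to finite unions of sets $U$. We use induction on $w=\dim U$. By cell decomposition, we may identify $U$ with $\mathbb R^w$ through a semialgebraic $C^1$ diffeomorphism.

Take cylindrical decompositions of $\{(a,z):z\in L_a\cap U\}$ and $\{(x,z):z\in L^x\cap U\}$, and use the base cells as classes. Each cell projects submersively onto its base. Consider one cell from each decomposition, with fibers of dimensions $j$ and $l$.

If $j+l\ge w$ and two fibers meet, their tangent spaces intersect trivially. Then $j+l=w$ and the intersection is transversal in $U$. By the implicit function theorem, it persists for nearby parameters in the base cells, as required. This also settles the case $w=0$.

If $j+l<w$, apply Theorem 2.2 to both families of fibers, and let $Q$ be the product of the two polynomials. To each component of $\{Q\neq0\}$ assign the rectangle of those $(a,x)$ whose fibers both meet it. The total cost is at most

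$$CD^w\big(D^{j-w}D^{l-w}\big)^q\le CD^{\,w-q(w+1)}.$$

Since $q>w/(w+1)$, a large constant $D$ makes this as small as needed. All remaining intersections lie in $\{Q=0\}$, to which the induction hypothesis applies. The claim follows.

*Step 2.* Apply the claim with $U=\mathbb R^r$, $\theta=1/2$, and the measures conditioned on the sides of $R$. Call the intersections of the resulting rectangles with $R$ the *children* of $R$. Refine the classes so that they are connected and compatible with the sides of those rectangles.

A product of classes is then contained in one of the rectangles or disjoint from all of them. In the second case, the zero set of the continuous function $h$ is both open and closed in that product. So $\operatorname{sgn}h$ is constant there.

*Step 3.* Repeat Step 2 in every nonempty child. Only the measures change, so the format does not grow. The nodes of depth $j$ have total cost at most $2^{-j}|R|^q$. The tree is finite because the supports are finite.

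Send each pair $(a,x)$ down the tree, always choosing the first child that contains it, until no child does. Consider a node of depth $j$. Whether a pair stops there, and the sign of $h$ if it does, are determined by its classes at the $j+1$ nodes of the path. These classes are described by $\mathcal O(j+1)$ polynomials of bounded degree. So their common refinements have at most $C(j+1)^C$ members.

The pairs stopping at this node therefore split into at most $C(j+1)^C$ subrectangles of constant sign. The total cost is at most $C\sum_j(j+1)^C2^{-j}|R|^q\le C|R|^q$. □

The next two lemmas reduce $P$ to such comparisons. They share the following setting.

Fix $0<\kappa_0<1$, let $\Delta>0$ be sufficiently small, and put $\varepsilon=\Delta^{\kappa_0}$. Let $A_0,\Omega_0$ be closed cubes of side $\varepsilon^2$ whose product meets $A\times\Omega$ and contains a point $(a_0,x_0)\in\Sigma$. Apply Lemma 3.1 at this point. Replace $F,H$ by their Taylor polynomials of degree $\lceil5/\kappa_0\rceil$ in all variables, keeping the notation $F,H,S,u,T$.

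With $B=[-\varepsilon,\varepsilon]^\rho$, we have on $A_0\times B$ and $\Omega_0\times B$

$$|\nabla_yF|,\ |\nabla_\eta H|\le C\varepsilon^2,\qquad|\nabla_y^2F|,\ |\nabla_\eta^2H|\le C\varepsilon.\tag{3.1}$$

Thus $u(a,x)\in B\times B$ is well defined by contraction, and the derivatives of $u$ and $T$ of each fixed order are bounded. The replacement changes $T$ by at most $\Delta^4$. Also, $T$ is within $\Delta^4$ of a polynomial $T_0$ of bounded degree on $A_0\times\Omega_0$.

Split the indices $1,\dots,\rho$ into two groups, possibly empty, and write accordingly $y=(y',y'')$ and $\eta=(\eta',\eta'')$. An *admissible graph* is a subset of $B\times B$ on which $(y'',\eta')$ is a function of $\xi=(y',\eta'')$. This function is required to be defined on all of $B$, semialgebraic of bounded format, and Lipschitz with a bounded constant.

**Lemma 3.3** *Let $\Delta^2\le\tau\le1$, and let $R\subset A_0\times\Omega_0$ be a finite rectangle on which $|T|\le\tau$. Put $\ell^2=\tau\varepsilon^{-1/3}$. Then $u(R)$ lies within distance $C\ell$ of the union of boundedly many admissible graphs.*

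**Proof.** *Step 1.* We first enlarge $R=A'\times\Omega'$. Among the polynomials $T_0(a,\cdot)$, $a\in A'$, choose a basis $T_0(a_i,\cdot)$ of their span with maximal volume. By Cramer's rule, all of them are combinations of this basis with coefficients in $[-1,1]$.

Let $A''$ consist of all $a\in A_0$ for which $T_0(a,\cdot)$ is such a combination. Let $\Omega''$ consist of all $x\in\Omega_0$ with $|T_0(a_i,x)|\le2\tau$ for every $i$. The rectangle $A''\times\Omega''$ contains $R$, is compact, has bounded format, and satisfies $|T|\le C\tau$. Put $W=u(A''\times\Omega'')$.

*Step 2.* Let $\omega=\sum_i d\eta_i\wedge dy_i$. We claim that every two-dimensional $C^1$ surface $Z\subset W$ of bounded format satisfies

$$\int_Z|\omega|\le C\ell^2.\tag{3.2}$$

Since $\eta=\nabla_yF$ and $T_a=F_a$ at the critical point,

$$u^*(\eta\cdot dy)=d\big[F(a,y(a,x))\big]-T_a\,da,\qquad\text{so}\qquad u^*\omega=-d(T_a\,da).$$

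Parametrize $A''$ and $\Omega''$ separately by Theorem 2.3(i), with $m\ge12/\kappa_0$. In a product of two charts, the coefficients of $u^*\omega$ are, up to sign, the mixed second derivatives of $T$. There $T$ has bounded $C^m$ norm and size at most $C\tau$. By the Landau–Kolmogorov inequality, these coefficients are at most $C\tau^{1-2/m}\le C\ell^2$.

Lift $Z$ to the chart domains by semialgebraic choice. The lift is piecewise $C^1$ and has bounded area. This proves (3.2).

*Step 3.* We choose a small neighborhood of each subspace $V\subset\mathbb R^{2\rho}$ in its Grassmannian.

If $\omega|_V=0$, some projection $(y,\eta)\mapsto(y',\eta'')$ is injective on $V$ [2, §41]. Consider curves tangent to subspaces in the neighborhood, with length at most twice their chord. We take the neighborhood so small that the projection shortens the chords of all such curves by at most a fixed factor.

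If $\omega|_V\ne0$, fix a two-plane $V_2\subset V$ on which $\omega\ne0$. We take the neighborhood so small that, for each $V'$ in it, the orthogonal projection $V'\to V$ has an inverse of norm at most $2$, and $|\omega|\ge c$ on the preimage of $V_2$.

Finitely many of these neighborhoods, depending only on $\rho$, cover the Grassmannians. Decompose $W$ into boundedly many $C^1$ cells, each having all its tangent spaces in one neighborhood.

Split a cell of the first kind by Theorem 2.3(ii). Each part is a Lipschitz graph over a subset of $B$. Extend each coordinate function $\varphi$, with Lipschitz constant $L$, by the formula $\inf_{\xi_1}(\varphi(\xi_1)+L|\xi-\xi_1|)$, and truncate it to $[-\varepsilon,\varepsilon]$. This gives an admissible graph containing the part.

Suppose that a point of a cell of the second kind has distance greater than $t$ from the frontier of the cell. Lifting radii shows that the cell contains a graph over a ball of radius $t/2$ in $V$. Its part $Z$ over the central disc parallel to $V_2$ has bounded format and satisfies $\int_Z|\omega|\ge ct^2$. By (3.2), $t\le C\ell$.

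So such a cell lies within $C\ell$ of its frontier. The frontier is contained in $W$ and has smaller dimension. Repeating the decomposition on the frontiers at most $2\rho$ times proves the lemma. □

For an admissible graph parametrized by $\xi\mapsto(y(\xi),\eta(\xi))$, put

$$\Xi'(x,\xi)=\nabla_{\eta'}H(x,\eta(\xi)),\qquad\Xi''(a,\xi)=\nabla_{y''}F(a,y(\xi)).$$

By (3.1), these maps satisfy the assumptions of Lemma 3.2. Let $\hat u=(\hat y,\hat\eta)$ be the point of the graph over their fixed point $\xi(a,x)$, and define

$$\hat T=S(\hat u),\qquad v=\nabla_yF(a,\hat y)-\hat\eta,\qquad w=\nabla_\eta H(x,\hat\eta)-\hat y.$$

For every constant $t$, each of $\hat T-t$, $|v|-t$ and $|w|-t$ has the form of the function $h$ in Lemma 3.2.

**Lemma 3.4** *We have $|\hat T-T|\le C\varepsilon(|v|^2+|w|^2)$. Moreover, $|v|$ and $|w|$ are at most $C$ times the distance from $u(a,x)$ to the graph.*

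**Proof.** Write $\hat u-u=(y_1,\eta_1)$, and let $s$ be the length of this vector. Taylor's formula at the critical point $u$ and (3.1) give

$$\hat T-T=-y_1\cdot\eta_1+\mathcal O(\varepsilon s^2),\qquad(v,w)=-(\eta_1,y_1)+\mathcal O(\varepsilon s).$$

So $s$ is comparable to $|(v,w)|$, and $\hat T-T=-v\cdot w+\mathcal O(\varepsilon s^2)$. The fixed point equations say that $v''=0$ and $w'=0$. Hence $v\cdot w=0$, which proves the first assertion.

Let the point of the graph over $\xi_0$ be at distance $t$ from $u$. Since $u$ is critical, the contraction moves $\xi_0$ by at most $Ct$. Therefore $|\xi(a,x)-\xi_0|\le Ct$, and so $s\le Ct$. □

We can now prove the partition theorem.

**Theorem 3.5** *Let $P$ have rank $r$, and let $r/(r+1)<q<1$ and $\kappa>0$. For every $0<\Delta<1$ and all finitely supported probability measures on $A$ and $\Omega$, the product of their supports has a partition into rectangles such that*

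$$\sum|R|^q\le C\Delta^{-\kappa}$$

*and one of the conditions $P>0$, $P<0$, $|P|\le\Delta$ holds throughout each rectangle.*

**Proof.** We may assume that $\kappa<1$ and that $\Delta$ is small. Put $\kappa_0=\kappa/(2p+2d)$, and cut $A\times\Omega$ by products of cubes of side $\varepsilon^2$. There are at most $C\Delta^{-\kappa}$ such products. On one that misses $\Sigma$, the sign of $P$ is constant. It suffices to partition each of the others at bounded cost.

Let $R$ be a rectangle in such a product on which $|T|\le\tau$, where $\Delta^2\le\tau\le1$. Put $\tau'=\tau\varepsilon^{1/2}$. By Lemmas 3.3 and 3.4, there are boundedly many admissible graphs such that every pair in $R$ satisfies $|v|,|w|\le C_1\ell$ for at least one of them. For each graph, apply Lemma 3.2 successively to

$$|v|-C_1\ell,\qquad|w|-C_1\ell,\qquad\hat T-\tau'/2,\qquad\hat T+\tau'/2.$$

The resulting partition of $R$ has cost at most $C|R|^q$.

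On each of its rectangles, one graph satisfies $|v|,|w|\le C_1\ell$ throughout. For this graph,

$$|\hat T-T|\le C\varepsilon\ell^2=C\tau\varepsilon^{2/3}\le\tau'/4.$$

So one of the conditions $T\ge\tau'/4$, $T\le-\tau'/4$, $|T|\le\tau'$ holds throughout the rectangle. In the first two cases the sign of $P$ is determined, because $\tau'/4>\Delta^4$.

Start with $\tau=1$ and repeat this step on the rectangles of the third kind. After at most $4/\kappa_0+1$ rounds we have $\tau<\Delta^2$, and then $|P|\le C\Delta^2\le\Delta$. Each round multiplies the cost by at most a constant. □

The next lemma converts partitions into factorizations.

**Lemma 3.6** *Suppose that $P(a,x)-t$, with parameter $(a,t)$, has rank $r$. Let $\psi_1,\dots,\psi_n:\mathbb R\to[0,1]$ be nondecreasing, with $|\psi_i(t)-\psi_i(t')|\le\lambda|t-t'|^\beta$, where $\lambda\ge1$ and $0<\beta\le1$. Then for every $\kappa>0$, all $a_1,\dots,a_n\in A$ and every finite set of inputs,*

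$$\gamma_2\big(\psi_i(P(a_i,x))\big)\le C(\lambda n)^\kappa\,n^{1/2-1/(2r)}.$$

**Proof.** Fix $\nu,\mu$ in (2.2), and put $\Delta=(\lambda n)^{-1/\beta}/2$. Let $I$ be a compact interval containing the $1$-neighborhood of $P(A\times\Omega)$. For $j=1,\dots,n$, let $t_{ij}$ be the first point of $I$ at which $\psi_i\ge j/n$, or the right endpoint if there is none.

For each $j$, apply Theorem 3.5, with exponent $\kappa'$, to the parameters $(a_i,t_{ij})$. Let $K_j$ be the indicator of the union of the positive rectangles. Ordered by decreasing weight, these satisfy $|R_l|\le(C\Delta^{-\kappa'}/l)^{1/q}$.

The indicator of $R_l$ has weighted trace norm $|R_l|^{1/2}$. The rectangles are disjoint, and every matrix considered has rank at most $n$. So the weighted trace norm of $K_j$ is at most

$$\sum_{l\le n}|R_l|^{1/2}+\sqrt n\Big(\sum_{l>n}|R_l|\Big)^{1/2}\le C\Delta^{-\kappa'}n^{1-1/(2q)}.\tag{3.3}$$

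For each $(i,x)$, at most two indices $j$ satisfy $|P(a_i,x)-t_{ij}|\le\Delta$. Hence $n^{-1}\sum_jK_j$ differs from the given matrix by at most $3/n$ in every entry. To finish, take $\kappa'$ small and $q$ close to $r/(r+1)$. □

Smooth functions of $T$ have low rank, up to a negligible error.

**Lemma 3.7** *Let $T$ be as in Lemma 3.1, on a sufficiently small fixed product of boxes. Let $0<\Delta<1$, and suppose that $|\varphi^{(j)}|\le C_j\Delta^{-j}$ for all $j\ge0$ on a fixed neighborhood of the range of $T$. Then for all $\kappa,M>0$, the kernel $\varphi(T)$ is uniformly within $C\Delta^M$ of a kernel of rank at most $C\Delta^{-r-\kappa}$.*

**Proof.** Piecewise Taylor expansion gives the following fact for all $\kappa',M'>0$.

$(*)$ A kernel on a bounded product of boxes, with bounded derivatives of every order, is within $C\Delta^{M'}$ of a kernel of rank at most $C\Delta^{-\kappa'}$.

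Cut $\varphi$ off and expand it in a Fourier series. Frequencies above $\Lambda=\Delta^{-1-\kappa'}$ contribute $\mathcal O(\Delta^M)$. It remains to approximate $\mathcal O(\Lambda)$ kernels $e^{i\lambda T}$ with $|\lambda|\le\Lambda$.

Put $s=\Lambda^{-1/2}$ and insert a smooth partition of unity $\sum\chi((u-u_1)/s)=1$, where $u_1\in s\mathbb Z^{2\rho}$. Only $\mathcal O(\Lambda^\rho)$ terms occur. Write $\nabla S(u_1)=(v,w)$. Here $v$ depends only on $a$, and $w$ only on $x$. By Taylor's formula,

$$u-u_1=J(a,x)(v,w),\qquad T=S(u_1)+Q(a,x)[v,w].$$

The matrix $J$ is uniformly invertible, and both $J$ and the quadratic form $Q$ are uniformly smooth in $(a,x)$.

Since $|\lambda|s^2\le1$, each term is the rank-one kernel $e^{i\lambda S(u_1)}$ times a uniformly smooth function of $(a,v/s)$ and $(x,w/s)$ with bounded support. Apply $(*)$ with large $M'$ and take real parts. The total rank is at most $C\Lambda^r\Delta^{-\kappa'}$, which suffices for small $\kappa'$. □

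Together, the two kinds of estimates allow a convex combination to be shortened.

**Lemma 3.8** *Let $\Gamma,\lambda\ge1$ and $\alpha',\beta>0$. Let a kernel $K$ with inputs in $\Omega$ satisfy $|K|\le\Gamma$ and $|K(a,x)-K(a,x')|\le\lambda|x-x'|^\beta$. Suppose that for $N\ge N_0$, every finite submatrix with $N$ rows is the sum of a matrix of rank at most $N/100$ and a matrix with $\gamma_2\le\Gamma N^{1-\alpha'}$. Then every finite convex combination of the functions $\pm K(a,\cdot)$ is uniformly within*

$$C\,\Gamma\,n^{-\alpha'}\sqrt{\log(2\lambda n)}$$

*of a convex combination of at most $n$ of the same functions. Here $C$ depends only on $\Omega,\alpha',\beta,N_0$.*

**Proof.** We may assume that $n$ is large. Suppose that the combination has $2N$ or $2N+1$ terms. Its $N$ smallest weights $b_i$ are at most $1/N$. Let $g_i$ be the corresponding functions, including their signs. Choose a net in $\Omega$ of at most $(2\lambda N)^C$ points, so fine that passing to the nearest net point changes each $g_i$ by at most $N^{-\alpha'}$.

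On the net, write $g_i(x)$ as a matrix of rank at most $N/100$ plus $\xi_i\cdot\zeta_x$, where $|\xi_i|\le1$ and $|\zeta_x|\le\Gamma N^{1-\alpha'}$. The matrix with rows $\xi_i$ has at most $N/64$ singular values above $8$. Hence all vectors $(b_ig_i(x))_{i\le N}$ lie within $8\Gamma N^{-\alpha'}$ of a single subspace of dimension at most $N/100+N/64$. Adjoin the vector $(b_i)$ to this subspace. Its dimension is still at most $N/32$.

Apply Theorem 2.4, with $c_j=0$ for a basis of the subspace and $c_j=C\sqrt{\log(2\lambda N)}$ for the residual vectors. Replacing $z$ by $-z$ if necessary, at least $N/4$ coordinates equal $-1$. The new weights $b_i(1+z_i)$ are nonnegative, have the same sum, and at least $N/4$ of them vanish. The combination changes uniformly by at most $C\Gamma N^{-\alpha'}\sqrt{\log(2\lambda N)}$.

Repeat until at most $n$ terms remain. The values of $N$ decrease geometrically and stay at least $n/2$, so the errors sum to the stated bound. □

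The last lemma bounds covering numbers from below.

**Lemma 3.9** *Let $\Sigma$ meet the interior of $A\times\Omega$, let $k\ge0$, and put $\alpha=1/2+(2k+1)/(2r)$. For every large $M$, the set $conv(G_k(P)\cup-G_k(P))$ contains $2^{cM}$ functions that are $cM^{-\alpha}$-separated in $\mathcal L_2(\Omega)$.*

**Proof.** Permute and reflect the coordinates $x=(x',x_d)$ so that, near an interior point of $\Sigma$, $P$ is a positive smooth multiple of $\Phi(a,x')-x_d$. By Definition 2.1, the map $a\mapsto(\Phi,\nabla_{x'}\Phi)$ has rank $r$. So for $a,\tilde a$ in a small $r$-dimensional disc and $x'$ in a small ball,

$$|(\Phi,\nabla_{x'}\Phi)(a,x')-(\Phi,\nabla_{x'}\Phi)(\tilde a,x')|\ge c|a-\tilde a|.\tag{3.4}$$

Let $b(t,x')$ be a nonzero smooth function supported in the product of $[1,2]$ and this ball. Let $\zeta$ be a cutoff with small support, equal to $1$ near the values of $\Phi$. By Plancherel's theorem, the operators

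$$Q_\lambda f(t,x')=\lambda^{1/2}b(t,x')\int f(x',s)\zeta(s)e^{i\lambda ts}\,ds$$

are bounded on $\mathcal L_2$, uniformly in $\lambda\ge1$.

Put $g_a=P(a,\cdot)_+^k$. The standard expansion of the Fourier transform of $s_+^k$ times a smooth function (see [25, Chapter VIII]) gives

$$Q_\lambda g_a=\lambda^{-k-1/2}e^{i\lambda t\Phi(a,x')}b_{a,\lambda}(t,x').$$

The amplitudes $b_{a,\lambda}$ are uniformly smooth and supported in the support of $b$. For large $\lambda$, their $\mathcal L_2$ norms are at least $c$. By (3.4) and integration by parts,

$$|\langle Q_\lambda g_a,Q_\lambda g_{\tilde a}\rangle|\le C\lambda^{-2k-1}(\lambda|a-\tilde a|)^{-r-1}.$$

Choose $M$ points $a_i$ from a grid of spacing $L/\lambda$ in the disc, with $\lambda$ of the order of $M^{1/r}$. For a large constant $L$, the off-diagonal entries in each row of the Gram matrix of the $Q_\lambda g_{a_i}$ sum in absolute value to at most half the diagonal entry. Therefore

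$$\Big\|\sum_iz_ig_{a_i}\Big\|_2\ge cM^{-(2k+1)/(2r)}|z|,\qquad z\in\mathbb R^M.$$

There are $2^{cM}$ vectors $z\in\{-1,1\}^M$ with mutual Hamming distances at least $M/8$ (see [11, Section 3]). The corresponding functions $M^{-1}\sum_iz_ig_{a_i}$ are as required. □

# 4 Tightness of the bounds

We first consider continuous units.

**Theorem 4.1** *Let $P$ have rank $r$, let $k>0$, and put $G=G_k(P)$ and $\alpha=\frac12+\frac{2k+1}{2r}$.*

*(i) For every $\kappa>0$, in the supremum norm on $\Omega$,*

$$\delta_n(G)\le Cn^{-\alpha+\kappa}.$$

*(ii) If $P$ vanishes at an interior point of $A\times\Omega$, then for $n\ge2$, in $\mathcal L_2(\Omega)$,*

$$\delta_n(G)\ge c\,(n\log n)^{-\alpha}.$$

*In this case, in the supremum norm and in every $\mathcal L_s(\Omega)$ with $s\ge2$,*

$$\delta_n(G)=n^{-\alpha+o(1)},\qquad\log cov_\varepsilon B_1(\|.\|_G)=\varepsilon^{-1/\alpha+o(1)}.$$

**Proof.** (i) By Lemma 3.1 and a finite partition of unity,

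$$P_+^k=E_0+\sum_{j\ge1}E_j\,(T_j)_+^k.$$

All the $E_j$ are smooth, and for $j\geq1$, $E_j$ is supported inside a small product of boxes on which $T_j$ is defined. Each $E_j$ has an absolutely convergent Fourier series. So multiplication by $E_j$ increases $\gamma_2$ by at most a constant factor.

Consider a submatrix with $N$ rows. Fix a small $\kappa_1>0$ and put $\Delta=N^{-(1-\kappa_1)/r}$. With a smooth cutoff $\zeta$ equal to $1$ near $0$, write

$$t_+^k=\varphi(t)+\Delta^k\psi(t/\Delta),\qquad\varphi(t)=t_+^k\big(1-\zeta(t/\Delta)\big),\qquad\psi(t)=t_+^k\zeta(t).$$

By Lemma 3.7 and $(*)$, for large $N$ the kernel $E_0+\sum E_j\varphi(T_j)$ is within $N^{-\alpha}$ of a kernel of rank at most $N/100$. The error has factorization norm at most $N^{1/2-\alpha}$.

The function $\psi$ is a difference of two bounded nondecreasing functions that are Hölder with exponent $\min(k,1)$. Lemma 3.6, applied to each $T_j$, gives

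$$\gamma_2\Big(\Delta^k\sum_jE_j\psi(T_j/\Delta)\Big)\le C\Delta^kN^{1/2-1/(2r)+\kappa_1}\le CN^{1-\alpha+(k+1)\kappa_1}.$$

Lemma 3.8 now proves (i) for finite convex combinations. These are dense in $B_1(\|.\|_G)$.

(ii) The map $a\mapsto P(a,\cdot)_+^k$ is Hölder, so (2.1) applies. Let $\varepsilon=cM^{-\alpha}$ be the separation in Lemma 3.9. If $\delta_n(G)<\varepsilon/4$, then $conv_n(G\cup-G)$ contains $2^{cM}$ points that are $\varepsilon/2$-separated. By (2.1), $M\le Cn\log M$. This fails for $M=\lceil C'n\log n\rceil$ with $C'$ large, which proves the lower bound.

The lower bound on the covering numbers is Lemma 3.9. The upper bound follows from (i) and (2.1). □

For Heaviside units, the upper bound holds under a weak condition on the input distribution. The distribution may be singular, and the exponent in the condition does not affect the rate.

**Theorem 4.2** *Let $P$ have rank $r$. Let $\mu$ be a probability measure on $\Omega$ such that, for some $\beta,C_0>0$,*

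$$\mu\{x:|P(a,x)|\le t\}\le C_0t^\beta\qquad\text{for all }a\in A,\ t>0.\tag{4.1}$$

*Then for all $1\le s<\infty$ and $\kappa>0$, in $\mathcal L_s(\mu)$,*

$$\delta_n(G_0(P))\le Cn^{-1/2-1/(2r)+\kappa},$$

*where $C$ depends on $\mu$ only through $\beta$ and $C_0$. If $P$ vanishes at an interior point of $A\times\Omega$, the exponent is optimal for normalized Lebesgue measure and every $s\ge2$.*

**Proof.** As before, write $\vartheta(P)=E_0+\sum E_j\vartheta(T_j)$. Let $\psi(t)=\min(t_+,1)$ and $K=E_0+\sum E_j\psi(\lambda T_j)$. The kernel $K$ is bounded, is Lipschitz with constant $C\lambda$, and equals $\vartheta(P)$ wherever $|P|\ge C/\lambda$. By (4.1),

$$\|K(a,\cdot)-\vartheta(P(a,\cdot))\|_{\mathcal L_s(\mu)}\le C\lambda^{-\beta/s}.$$

Given a convex combination of Heaviside units, replace them by the functions $K(a,\cdot)$, shorten the combination by Lemmas 3.6 and 3.8, and change the units back. For every $\kappa'>0$, this gives

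$$\delta_n(G_0(P))\le C(\lambda n)^{\kappa'}n^{-1/2-1/(2r)}+C\lambda^{-\beta/s}.$$

Take $\lambda=n^{s/\beta}$ and $\kappa'$ small.

Since $P_x\ne0$ on $\Sigma$, Lebesgue measure satisfies (4.1) with $\beta=1$. Hence $a\mapsto\vartheta(P(a,\cdot))$ is Hölder in $\mathcal L_2$, and the proof of Theorem 4.1(ii) applies with $k=0$. □

These theorems determine exponents only: the factor $n^{o(1)}$ remains, and the constants may depend on $p$ and $d$. They do not treat the supremum norm for discontinuous units, or general functions $P$ of varying rank.

# 5 Application to neural networks

For a perceptron, $P=v\cdot x+b$ with $v\ne0$, the form in Definition 2.1 is $\dot v\cdot\dot x$ with $\dot x\perp v$. Thus $r=d$, and Theorem 4.1 recovers the exponents of [16], [23] and [24].

Much smaller ranks arise when a unit maximizes over a hidden variable, such as a position or a direction. A *max-pooling unit* is given by

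$$P(a,x)=\max_{t\in\mathcal M}\big(f(a,t)+g(x,t)\big),$$

where $f,g$ are smooth and $\mathcal M$ is a compact $\rho$-dimensional manifold without boundary.

**Proposition 5.1** *Assume that the maximizer is unique and nondegenerate for all $(a,x)\in A\times\Omega$. Then the upper bounds of Theorems 4.1 and 4.2 hold with $r=\rho+1$, for any numbers of inputs and parameters. If, with $t$ fixed at the maximizer, the maps $a\mapsto(f,d_tf)$ and $x\mapsto(g,d_tg)$ are submersions, then $P$ has rank $\rho+1$, so the statements on tightness apply as well.*

**Proof.** By the implicit function theorem, $P$ is smooth near $A\times\Omega$, with

$$P_a=f_a,\qquad P_x=g_x,\qquad P_{ax}=-f_{at}(f_{tt}+g_{tt})^{-1}g_{tx}.$$

Under the submersion condition, $f_a$ and $g_x$ are nonzero, and $f_{ta}$ and $g_{tx}$ map their respective kernels onto $\mathbb R^\rho$. So $P$ has rank $\rho+1$. The same holds when a bias is subtracted from $P$.

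In general, embed $\mathcal M$ in a Euclidean space and add an affine function of $t$ to each of $f$ and $g$. Regard their coefficients as new parameters and new inputs, respectively. The enlarged unit satisfies the submersion condition near $(A\times\{0\})\times(\Omega\times\{0\})$, and on this set it coincides with $P$. □

For example, let $a$ and $x$ be symmetric $m\times m$ matrices, and let $P(a,x)$ be the largest eigenvalue of $a+x$. Assume that this eigenvalue is simple on $A\times\Omega$ and vanishes at an interior point. Here $\mathcal M$ is the projective space of dimension $m-1$. The submersion condition holds because $a\mapsto at$ maps onto $\mathbb R^m$ for every unit vector $t$. Thus $r=m$, whereas $p=d=m(m+1)/2$. With the rectified linear activation, the uniform rate is

$$n^{-\frac12-\frac3{2m}+o(1)}.$$

The gain over the Maurey–Jones–Barron exponent is of the order of $d^{-1/2}$. For perceptrons with the same number of inputs, on their own variation ball, it is of the order of $d^{-1}$.

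Lemmas 3.6 and 3.8 apply directly to sigmoidal activations and give the following bound.

**Corollary 5.2** *Let $P$ be a max-pooling unit with unique nondegenerate maximizers, and let $\sigma$ be a nondecreasing Lipschitz sigmoidal function. For $\lambda\ge1$, let $G=\{\sigma(wP(a,\cdot)+b):a\in A,\ 0\le w\le\lambda,\ b\in\mathbb R\}$. Then for every $\kappa>0$, in the supremum norm,*

$$\delta_n(G)\le C(\lambda n)^\kappa\,n^{-\frac12-\frac1{2(\rho+1)}}.$$

The partition theorem also bounds discrepancy. Let $P$ have rank $r$. Take $n$ parameters and at most $n^M$ inputs such that $|P(a_i,x_j)|>n^{-M}$ for all pairs. With $\Delta=n^{-M}$, Theorem 3.5 leaves no rectangle undecided, so (3.3) bounds the factorization norm of the matrix $\vartheta(P(a_i,x_j))$. The discrepancy of a system of $N\ge2$ sets is at most $C\gamma_2\sqrt{\log N}$ (see [17]). Hence there are signs $z_i\in\{-1,1\}$ with

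$$\max_j\Big|\sum_iz_i\,\vartheta(P(a_i,x_j))\Big|\le Cn^{\frac12-\frac1{2r}+\kappa}.$$

For such separated configurations, the rank can therefore replace the shatter exponents in the bounds of [15] and [19].
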